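# Private samples in risk-neutral PDE-constrained Nash games: sharp conditions for the selection of variational equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalized Nash games governed by a linear elliptic PDE with random inputs and a shared almost sure state constraint. The data depend continuously on a parameter in a compact set, the control costs are strongly convex, and a Slater point exists. The constraint is replaced by a Moreau–Yosida penalty with parameter $\gamma$, and each player approximates the expectations by an independent private sample of size $M$. We determine the schedules $\gamma,M\to\infty$ for which all equilibria of the sampled games approach the variational equilibria in probability. This happens for every game in the class if and only if $\gamma\log\gamma=O(M)$. It happens for every game with deterministic control operators if and only if $\gamma=O(M)$. With a shared sample, no relation between $\gamma$ and $M$ is needed. Whenever the linear condition fails, there is a game in which, along a subsequence, one randomly chosen player carries the entire constraint.

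## 1 Introduction

A game with a shared constraint typically has many generalized Nash equilibria, which differ in how the effort of satisfying the constraint is divided. The usual choice among them is a variational equilibrium, at which all players face the same multiplier [18]. Penalty and multiplier methods for PDE-constrained games are developed in [9–11].

Gahururu, Hintermüller and Surowiec [5] extended the Moreau–Yosida approach to random elliptic PDEs with an almost sure state constraint. In their computations, the players alternately solve sample average problems, and the sample size $M$ grows linearly with the penalty parameter $\gamma$. They present this rule as a heuristic and do not distinguish between the samples of different players.

Competing agents have little reason to share their scenarios. We therefore ask: *which equilibrium is obtained if every player draws their own sample?* Player $i$ then solves

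$$
\min_{z_i\in Z_i}\ \frac1M\sum_{m=1}^M\Big[J_i(z_i,z_{-i},\omega^i_m)+\frac\gamma2\big\|\big(\psi-u(z_i,z_{-i})\big)_+(\cdot,\omega^i_m)\big\|_{L^2(D)}^2\Big],
$$

where all $\omega^i_m$ are independent with the same law. The samples have the same limit, so one might expect privacy to be harmless. For large $\gamma$, however, the penalty may be determined by a few extreme scenarios, on which the samples disagree.

The closest earlier result is due to Geiersbach and Milz [7], who treat a single decision maker. They prove consistency of sampled Moreau–Yosida solutions for arbitrary $\gamma,M\to\infty$, and they also study the multipliers. The unsampled approximation is analyzed in [6], and sample average approximation of Nash games in [22]. The scenario results [3, 15] give feasibility guarantees when the coupling constraint is built from a common sample. In [16], heterogeneous data enter the players' costs, but not the shared constraint. Unequal penalty parameters can be used deliberately to reach nonvariational equilibria [4]. In our question, all players use the same penalty parameter, distribution and sample size. We are not aware of earlier work on it.

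Under Assumption 1 below, we obtain the following results.

1. A schedule leads to variational equilibria in every game if and only if $\gamma\log\gamma=O(M)$.
2. For deterministic control operators, or more generally those ranging in a finite-dimensional space, the condition is $\gamma=O(M)$. The diffusion coefficient, source and obstacle may all be random.
3. If the linear condition fails, there are games in which the owner of the worst sampled scenario carries the constraint alone. If the logarithmic condition fails, spurious equilibria can occur even when the original game has a strongly convex potential. Both statements hold along subsequences.
4. For a common observation operator and under the constraint qualification of [9], we bound the distance between equilibria with private and with pooled samples.

The sufficient conditions apply to all equilibria simultaneously. They require no monotonicity of the game and no density or dimension bound for the random parameter. By (2), linear growth, as used in [5], is the slowest growth that is safe for all games with deterministic control operators.

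The difficulty is that private penalties do not come from a common convex potential, so the players' multipliers must be compared uniformly over an infinite-dimensional set of controls. We use the equilibrium equations to confine the controls to a set of small Gaussian width. The comparison then combines symmetrization [20], chaining with brackets [13], and the majorizing measure theorem [19]. The idea of multiplying entropy estimates along a factorization is familiar from operator theory and kernel methods [2, 21].

Section 2 introduces the games. Section 3 derives optimality conditions and studies their limits. Section 4 states the main theorem and proves sufficiency, and Section 5 gives the examples that prove necessity.

## 2 Problem formulation

### 2.1 Notation, assumptions, and the forward problem

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded convex polyhedron or a bounded $C^{1,1}$ domain. Let $\Omega$ be a compact metric space with a Borel probability measure $\mathbb P$ of full support. Put $\Xi=\overline D\times\Omega$ and $H=L^2(D)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of both $H$ and $H^N$, where $N\ge2$ is the number of players. Constants $C$ may depend on the game, but not on $\gamma$, $M$ or the samples.

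For $z\in H^N$, the state $u(z)(\cdot,\omega)\in H_0^1(D)$ solves

$$
\mathbf A(\omega)u:=-\operatorname{div}(A(\cdot,\omega)\nabla u)=f(\cdot,\omega)+\sum_{i=1}^NB_i(\omega)z_i .
$$

Given an obstacle $\psi$, we set $g(z)=\psi-u(z)$.

**Assumption 1**

(i) (*Random inputs*) The maps $\omega\mapsto A(\cdot,\omega)\in C^{0,1}(\overline D)$, $\omega\mapsto f(\cdot,\omega)\in H$ and $\omega\mapsto B_i(\omega)\in\mathcal L(H)$ are norm continuous. Moreover, $A\ge\underline A>0$ and $\psi\in C(\Xi)$.

(ii) (*Players*) The sets $Z_i\subset H$ are nonempty, bounded, closed and convex, and $Z=\prod_iZ_i$. The cost data satisfy $\nu_i>0$, $T_i\in\mathcal L(H)$ and $u_d^i\in H$.

(iii) (*Slater point*) There are $z^0\in Z$ and $\varepsilon_0>0$ with $g(z^0)\le-\varepsilon_0$ on $\Xi$.

This is the model of [5] with norm-continuous data and positive control costs. By a *game* we always mean one satisfying Assumption 1. Two further conditions are used only where stated.

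**(F)** Each set $B_i(\Omega)$ spans a finite-dimensional subspace of $\mathcal L(H)$.

**(SUFR)** There is $\varepsilon_0>0$ such that, for every $i$ and $z\in Z$, some $v_i\in Z_i$ satisfies $g(v_i,z_{-i})\le-\varepsilon_0$ on $\Xi$.

Condition (F) holds if the $B_i$ are deterministic. Condition (SUFR) is the strict uniform feasible response condition of [5, 9].

By elliptic regularity, $\mathbf A(\omega):H^2(D)\cap H_0^1(D)\to H$ is an isomorphism; see [5, Sect. 2.2.2]. It depends norm continuously on $\omega$, and hence so does $S_i(\omega)=\mathbf A(\omega)^{-1}B_i(\omega)$. Since $H^2(D)\hookrightarrow C^{0,1/2}(\overline D)$, the identities

$$
(\varphi_i(x,\omega),v)=(S_i(\omega)v)(x),\qquad v\in H,
$$

define a continuous map $\varphi=(\varphi_1,\dots,\varphi_N):\Xi\to H^N$ with

$$
\|\varphi(x,\omega)\|\le C,\qquad \|\varphi(x,\omega)-\varphi(y,\omega)\|\le C|x-y|^{1/2}. \tag{2.1}
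$$

We have $g(z)-g(v)=(\varphi,v-z)$. Because $\varphi(\Xi)$ is compact, weak convergence of controls implies uniform convergence of states. As an operator on $H$, $S_i(\omega)$ has the adjoint

$$
S_i(\omega)^*r=\int_D\varphi_i(x,\omega)r(x)\,dx. \tag{2.2}
$$

### 2.2 The game and its sampled approximations

For a probability measure $Q$ on $\Omega$, define

$$
J_i^Q(z)=\frac12\int_\Omega\|T_iu(z)(\cdot,\omega)-u_d^i\|^2\,dQ+\frac{\nu_i}2\|z_i\|^2 .
$$

With $r_i(z,\omega)=T_i^*(T_iu(z)(\cdot,\omega)-u_d^i)$, its gradient in $z_i$ is

$$
F_i^Q(z)=\nu_iz_i+\int_\Omega S_i(\omega)^*r_i(z,\omega)\,dQ .
$$

Both $r_i$ and $F_i^Q$ are bounded in $H$, uniformly in $z\in Z$, $\omega$ and $Q$.

In the original game, player $i$ minimizes $J_i^{\mathbb P}$ subject to $g(z)\le0$ almost everywhere and almost surely. By continuity and full support, the joint feasible set is $X=\{z\in Z:g(z)\le0\text{ on }\Xi\}$. A point $z\in X$ is a *generalized Nash equilibrium* if

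$$
(F_i^{\mathbb P}(z),v_i-z_i)\ge0\quad\text{for all }i\text{ and all }(v_i,z_{-i})\in X .
$$

It is a *variational equilibrium* if

$$
\sum_i(F_i^{\mathbb P}(z),v_i-z_i)\ge0\quad\text{for all }v\in X. \tag{2.3}
$$

We denote the two sets by $\mathcal N$ and $\mathcal V$. By convexity, (2.3) is equivalent to [5, Definition 2], and $\mathcal V\neq\emptyset$ by [5, Theorem 5].

The set $\mathcal V$ is norm compact. Indeed, it is closed, and (2.3) says that $z$ is the projection of $(z_i-F_i^{\mathbb P}(z)/\nu_i)_i$ onto $X$ for the inner product $\sum_i\nu_i(\cdot,\cdot)$. The points being projected lie in a compact set.

Given $\gamma>0$ and probability measures $Q_1,\dots,Q_N$, let $\mathcal E$ be the set of Nash equilibria of the problems

$$
\min_{z_i\in Z_i}\ J_i^{Q_i}(z)+\frac\gamma2\int_\Omega\|g(z)_+(\cdot,\omega)\|^2\,dQ_i,\qquad i=1,\dots,N. \tag{2.4}
$$

*Private sampling* means $Q_i=\mathbb P^i:=M^{-1}\sum_{m=1}^M\delta_{\omega_m^i}$, where all $\omega_m^i$ are independent with law $\mathbb P$. *Shared sampling* means that all $Q_i$ equal one such empirical measure. Probabilities over samples are denoted by $\Pr$.

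**Definition 1** A *schedule* is a deterministic sequence $(\gamma_n,M_n)$ with $\gamma_n,M_n\to\infty$. Let $\mathcal E_n$ be the associated equilibrium sets. The schedule is *safe* for a game if, under private sampling,

$$
\sup_{z\in\mathcal E_n}\operatorname{dist}(z,\mathcal V)\to0\quad\text{in probability.}
$$

The samples for different $n$ may be nested or drawn afresh.

### 2.3 Probabilistic preliminaries

Let $G$ be the isonormal Gaussian process on a separable Hilbert space. The Gaussian width of a set $Y$ is $w(Y)=\mathbb E\sup_{y\in Y}G(y)$, understood as a supremum over finite subsets. It is monotone, additive over products, and unchanged by taking closed convex hulls. We write $\pm Y=Y\cup(-Y)$. The following results hold with absolute constants.

**(T1)** (*Sudakov–Fernique and Dudley* [12]) Nonexpansive maps do not increase $w$. If $n(Y,t)$ is the least number of balls of radius $t$ covering $Y$, then $w(Y)\le C\int_0^{\operatorname{diam}Y}\sqrt{\log n(Y,t)}\,dt$.

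**(T2)** (*Majorizing measures* [19, Theorem 2.4.1]) There are partitions $\mathcal P_k$ of $Y$ with at most $2^{2^k}$ cells such that, if $P_k(y)$ denotes the cell containing $y$,

$$
\sup_{y\in Y}\sum_{k\ge0}2^{k/2}\operatorname{diam}P_k(y)\le Cw(Y).
$$

**(T3)** (*Dual Sudakov inequality* [12, 14]) If $\Phi$ is compact and $k\ge0$, the unit ball is covered by $2^{2^k}$ balls of radius $C2^{-k/2}w(\pm\Phi)$ for the seminorm $\sup_{\phi\in\Phi}|(\phi,\cdot)|$.

**(T4)** ([17, Theorem 3.5]) For vectors $v_m$, independent uniform signs $\xi_m$ and $t>0$,

$$
\Pr\Big(\Big\|\sum_m\xi_mv_m\Big\|>t\Big(\sum_m\|v_m\|^2\Big)^{1/2}\Big)\le2e^{-t^2/2}.
$$

## 3 Existence, optimality conditions, and limits

The multiplier of player $i$ in (2.4) is the nonnegative measure

$$
\mu_i(z)=\gamma\,g(z)_+\,(dx\otimes Q_i).
$$

By convexity, $z\in Z$ belongs to $\mathcal E$ if and only if

$$
\Big(F_i^{Q_i}(z)-\int_\Xi\varphi_i\,d\mu_i(z),\,v_i-z_i\Big)\ge0\quad\text{for all }i\text{ and }v_i\in Z_i. \tag{3.1}
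$$

Equivalently, for every $i$,

$$
z_i=\operatorname{Proj}_{Z_i}\Big[\frac1{\nu_i}\Big(\int_\Xi\varphi_i\,d\mu_i(z)-\int_\Omega S_i^*r_i(z,\cdot)\,dQ_i\Big)\Big]. \tag{3.2}
$$

The right-hand sides define a continuous compact self-map of $Z$, so $\mathcal E\neq\emptyset$ by Schauder's theorem. For fixed $\gamma$ and $M$, (3.2) also shows that the graph of $\mathcal E$ as a function of the samples is compact. This ensures measurability of the events below.

We measure the total size of the multipliers and their disagreement by

$$
\Lambda(z)=\sum_i\mu_i(z)(\Xi),\qquad
\rho(z)=\max_{i,j}\Big\|\int_\Xi\varphi\,d\big(\mu_i(z)-\mu_j(z)\big)\Big\| .
$$

**Lemma 1** *Every $z\in\mathcal E$ satisfies $\Lambda(z)\le C(1+\rho(z))$. Under (SUFR), $\Lambda(z)\le C$. The constants do not depend on $\gamma$ or the $Q_i$.*

*Proof* Take $v_i=z_i^0$ in (3.1) and sum over $i$. Replacing each $\mu_i$ by one fixed $\mu_j$ changes the sum by at most $C\rho(z)$. Hence

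$$
\int_\Xi\big(g(z)-g(z^0)\big)\,d\mu_j\le C(1+\rho(z)).
$$

The integrand is at least $\varepsilon_0$ on the support of $\mu_j$, which proves the first claim. Under (SUFR), insert the strictly feasible response $v_i$ into (3.1). This gives

$$
\varepsilon_0\mu_i(\Xi)\le\int_\Xi\big(g(z)-g(v_i,z_{-i})\big)\,d\mu_i\le C. \qquad\square
$$

Call player $j$ *restricted* at $z\in Z$ if $z_j$ does not minimize $J_j^{\mathbb P}(\cdot,z_{-j})$ over all of $Z_j$. Let $\mathcal W_i\subset Z$ be the closed set of points at which no player other than $i$ is restricted. The next lemma is a uniform version of the usual passage to the limit in Moreau–Yosida systems, cf. [5, 7, 9].

**Lemma 2** *For all $R,\varepsilon>0$ there is $\beta>0$ with the following property. Suppose that $\gamma\ge1/\beta$, that each $Q_i$ is within Prokhorov distance $\beta$ of $\mathbb P$, and that $z\in\mathcal E$ satisfies $\Lambda(z)\le R$. Then:*

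*(i) $\max_\Xi g(z)\le\varepsilon$ and $\operatorname{dist}(z,\mathcal N)\le\varepsilon$.*

*(ii) If $\rho(z)\le\beta$, then $\operatorname{dist}(z,\mathcal V)\le\varepsilon$.*

*(iii) If $\mu_j(z)=0$ for all $j\ne i$, then $\operatorname{dist}(z,\mathcal W_i)\le\varepsilon$.*

*Proof* Otherwise, one fixed assertion fails along a sequence $\beta_n\to0$, with data $\gamma_n,Q_i^n$, equilibria $z^n$ and multipliers $\mu_i^n$. Pass to a subsequence such that $z^n\rightharpoonup z$ and $\mu_i^n\overset*\rightharpoonup\mu_i$ in $C(\Xi)^*$. Then $g(z^n)$ and $S_i^*r_i(z^n,\cdot)$ converge uniformly.

A continuous Hilbert-space-valued function on a compact space is a uniform limit of continuous functions with finite-dimensional range. Its integrals against a weak-* convergent sequence of measures therefore converge in norm. Thus (3.2) gives $z^n\to z$ strongly, and

$$
(F_i^{\mathbb P}(z),v_i-z_i)\ge\int_\Xi(\varphi_i,v_i-z_i)\,d\mu_i\quad\text{for all }v_i\in Z_i. \tag{3.3}
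$$

Since $\iint g(z^n)_+\,dx\,dQ_1^n\le R/\gamma_n$, we have $\iint g(z)_+\,dx\,d\mathbb P=0$, so $z\in X$. Also $\int g(z)\,d\mu_i=\lim_n\int g(z^n)\,d\mu_i^n\ge0$.

If $(v_i,z_{-i})\in X$, the right-hand side of (3.3) equals $\int(g(z)-g(v_i,z_{-i}))\,d\mu_i\ge0$. Hence $z\in\mathcal N$.

In case (ii), $\int\varphi_i\,d\mu_i=\int\varphi_i\,d\mu_1$ for all $i$. For $v\in X$, the right-hand sides of (3.3) then sum to $\int(g(z)-g(v))\,d\mu_1\ge0$, so $z\in\mathcal V$. In case (iii), $\mu_j=0$ for $j\ne i$, and (3.3) gives $z\in\mathcal W_i$. Each case contradicts the choice of the sequence. $\square$

**Proposition 1** *Consider any schedule. Under shared sampling, $\sup_{z\in\mathcal E_n}\operatorname{dist}(z,\mathcal V)\to0$ in probability. Under private sampling and (SUFR), $\sup_{z\in\mathcal E_n}\operatorname{dist}(z,\mathcal N)\to0$ in probability.*

*Proof* The empirical measures converge to $\mathbb P$ in probability for the Prokhorov metric. Under shared sampling, $\rho=0$. Both claims now follow from Lemmas 1 and 2. $\square$

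## 4 Selection of variational equilibria

### 4.1 The main result

From now on, sampling is private.

**Theorem 1** *Let $(\gamma_n,M_n)$ be a schedule.*

*(i) It is safe for every game satisfying Assumption 1 if and only if $\gamma_n\log\gamma_n=O(M_n)$.*

*(ii) It is safe for every game satisfying Assumption 1 and (F) if and only if $\gamma_n=O(M_n)$.*

*The conditions remain necessary for two-player games satisfying (SUFR). In (ii), one may in addition require $B_1=B_2=\mathrm{id}$.*

The implied constants need not be small. We prove sufficiency in Sects. 4.2–4.4 and necessity in Sect. 5.

### 4.2 Complexity of the sampled forward map

Consider the sets $\Theta=\overline D\times\Omega_0$, where $\Omega_0\subset\Omega$ has at most $NM$ points. Define the seminorm $\|z\|_\Theta=\max_{\theta\in\Theta}|(\varphi(\theta),z)|$. Let $\operatorname{ent}_k(\Theta)$ be the infimum of the radii for which $2^{2^k}$ balls of this seminorm cover the unit ball of $H^N$. Put

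$$
w_M=\sup_\Theta\sum_iw(\pm\varphi_i(\Theta)),\qquad
\kappa_M(\ell)=\sup_\Theta\ \sup_{k\ge\ell}\,2^{k/2}\operatorname{ent}_k(\Theta).
$$

Note that $\kappa_M(\ell)$ is nonincreasing in $\ell$.

**Lemma 3** *In every game, $\kappa_M(0)\le Cw_M<\infty$, and $w_M=o(\sqrt{\log M})$ as $M\to\infty$. Under (F), $w_M\le C$ and $\kappa_M(\ell)\le C2^{-\ell/6}$.*

*Proof* The bound on $\kappa_M(0)$ is (T3). Fix $\sigma\in(0,1)$. By compactness, there is a finite-rank orthogonal projection $\Pi$ on $H$ with $\|(I-\Pi)\varphi_i\|\le\sigma$ on $\Xi$ for all $i$. The width of $\pm\Pi\varphi_i(\Theta)$ is at most $C\sqrt{\operatorname{rank}\Pi}$. The set $\pm(I-\Pi)\varphi_i(\Theta)$ has diameter at most $2\sigma$. By (2.1), it is covered by $CMt^{-2d}$ balls of radius $t\le2$. Dudley's bound gives

$$
w_M\le C\sqrt{\operatorname{rank}\Pi}+C+C\sigma\sqrt{\log M}.
$$

Since $\sigma$ is arbitrary, $w_M=o(\sqrt{\log M})$.

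For the second claim, let $V=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. We first show that

$$
\|\mathbf A(\omega)^{-1}h\|_\infty\le C\|Vh\|_\infty\quad\text{for all }h\in H,\ \omega\in\Omega. \tag{4.1}
$$

Put $a=A(\cdot,\omega)$, $v=Vh$ and $y=\mathbf A(\omega)^{-1}h-v/a\in H_0^1(D)$. Since $a\nabla(v/a)=\nabla v-(v/a)\nabla a$,

$$
\int_Da\nabla y\cdot\nabla\zeta\,dx=\int_D\frac va\nabla a\cdot\nabla\zeta\,dx\quad\text{for all }\zeta\in H_0^1(D).
$$

Stampacchia's estimate [8, Theorem 8.16] gives $\|y\|_\infty\le C\|(v/a)\nabla a\|_\infty$, with a constant depending only on $D$ and the ellipticity bounds. For $d=1$, the energy estimate suffices. This proves (4.1).

Under (F), write $B_i(\omega)=\sum_p\beta_{ip}(\omega)B_{ip}$, a finite sum with bounded scalar coefficients. By (4.1),

$$
\max_\Xi|(\varphi_i,v)|\le C\max_p\|VB_{ip}v\|_\infty\quad\text{for all }v\in H. \tag{4.2}
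$$

Let $\Phi_i\subset H$ consist of the representers of the functionals $v\mapsto(VB_{ip}v)(x)$, for all $p$ and $x\in\overline D$. These are $1/2$-Hölder continuous in $x$, so $w(\pm\Phi_i)<\infty$ by (T1). By (4.2) and separation, $\varphi_i(\Xi)$ lies in the closed convex hull of $\pm C\Phi_i$. Thus $w_M\le C$.

Finally, each $VB_{ip}:H\to H^2(D)$ is bounded. By the Birman–Solomjak theorem [1] and Sobolev extension, the unit ball of $H^2(D)$ is covered by $2^n$ sup-norm balls of radius $Cn^{-2/d}$. Apply this to the finitely many pairs $(i,p)$ and use (4.2). We obtain $\operatorname{ent}_k(\Theta)\le C2^{-2k/d}\le C2^{-2k/3}$, as required. $\square$

### 4.3 A uniform comparison of the multipliers

**Proposition 2** *There is a constant $C$ such that the following holds for all $\gamma,\delta>0$, $M,R\ge1$ and integers $\ell\ge0$. With probability at least $1-C\exp(-2^\ell)$, every $z\in\mathcal E$ with $\Lambda(z)\le R$ and $\max_\Xi g(z)\le\delta$ satisfies*

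$$
\rho(z)^2\le C\,\frac\gamma M\Big(2^\ell\delta R+R^2w_M\kappa_M(\ell)\Big). \tag{4.3}
$$

*Proof* By a union bound, it suffices to compare two fixed players $i\neq j$.

*Step 1: symmetrization.* Draw independent uniform signs $\xi_1,\dots,\xi_M$, and interchange $\omega_m^i$ and $\omega_m^j$ whenever $\xi_m=-1$. This preserves the law of the samples. We may therefore fix the original samples and prove the estimate for the interchanged game, with probability taken over the signs.

Let $\Theta$ be the product of $\overline D$ with the set of all sample points. For a continuous function $b\ge0$ on $\Theta$, define

$$
|b|=\sum_m\int_D\big(b(x,\omega_m^i)+b(x,\omega_m^j)\big)\,dx,\qquad
v_m(b)=\int_D\big((b\varphi)(x,\omega_m^i)-(b\varphi)(x,\omega_m^j)\big)\,dx .
$$

Boundedness of $\varphi$ gives

$$
\sum_m\|v_m(b)\|^2\le C\|b\|_\infty|b|. \tag{4.4}
$$

In the interchanged game,

$$
\int_\Xi\varphi\,d(\mu_i-\mu_j)=\frac\gamma M\sum_m\xi_mv_m(g(z)_+),\qquad
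(\mu_i+\mu_j)(\Xi)=\frac\gamma M|g(z)_+| . \tag{4.5}
$$

*Step 2: a small set containing the equilibria.* For each player $q$, let $K_q$ be the closed convex hull of $\pm\varphi_q(\Theta)$. If $\Lambda(z)\le R$, then (2.2) and the bound on $r_q$ show that the point projected in (3.2) belongs to $C_0RK_q$, for a fixed $C_0$. For every choice of signs, all equilibria under consideration thus lie in

$$
Y=\Big\{z\in\prod_q\operatorname{Proj}_{Z_q}(C_0RK_q):\ \max_\Xi g(z)\le\delta,\ \ |g(z)_+|\le\frac{RM}\gamma\Big\}.
$$

This set does not depend on the signs, and we may assume it is nonempty. Projections are nonexpansive, so (T1) yields $w(Y)\le CRw_M$.

*Step 3: partitions.* Take the partitions $\mathcal P_k$ of $Y$ given by (T2). Split each $P\in\mathcal P_k$ into at most $2^{2^k}$ pieces of $\|\cdot\|_\Theta$-diameter at most $4\operatorname{ent}_k(\Theta)\operatorname{diam}P$. The resulting partition has at most $2^{2^{k+1}}$ cells.

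For $k\ge\ell$, let $\mathcal C_k$ be the common refinement of these partitions at levels $\ell,\dots,k$. The $\mathcal C_k$ are nested and have at most $2^{2^{k+2}}$ cells. Let $C_k(z)$ be the cell containing $z$, and let $\Delta_k(z)$ be its $\|\cdot\|_\Theta$-diameter. Then

$$
\sum_{k\ge\ell}2^k\Delta_k(z)\le4\kappa_M(\ell)\sum_{k\ge\ell}2^{k/2}\operatorname{diam}P_k(z)\le CRw_M\kappa_M(\ell). \tag{4.6}
$$

*Step 4: chaining from below.* On $\Theta$, define the pointwise infima

$$
b_k(z)=\inf_{y\in C_k(z)}g(y)_+,\qquad k\ge\ell .
$$

They are continuous, since the family $g(Z)$ is equicontinuous. Set $b_{\ell-1}=0$ and $\Delta_{\ell-1}=\delta$. For $k\ge\ell-1$ we have $0\le g(z)_+-b_k(z)\le\Delta_k(z)$. By nestedness and (4.6), $b_k(z)$ increases uniformly to $g(z)_+$. The increments $d_k(z)=b_k(z)-b_{k-1}(z)$ therefore satisfy

$$
0\le d_k(z)\le\Delta_{k-1}(z),\qquad \sum_{k\ge\ell}|d_k(z)|=|g(z)_+|\le\frac{RM}\gamma . \tag{4.7}
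$$

The function $d_k(z)$ is determined by the cell $C_k(z)$. Apply (T4) with $t=3\cdot2^{k/2}$ to the vectors $v_m(d_k(z))$, for every cell and every $k\ge\ell$. The total failure probability is at most

$$
\sum_{k\ge\ell}2\cdot2^{4\cdot2^k}\exp(-\tfrac92\,2^k)\le3\exp(-2^\ell).
$$

Outside this event, (4.4), (4.7) and the Cauchy–Schwarz inequality give, for all $z\in Y$,

$$
\begin{aligned}
\Big\|\sum_m\xi_mv_m(g(z)_+)\Big\|
&\le C\sum_{k\ge\ell}\big(2^k\Delta_{k-1}(z)\,|d_k(z)|\big)^{1/2}\\
&\le C\Big(\frac{RM}\gamma\Big)^{1/2}\Big(2^\ell\delta+2\sum_{k\ge\ell}2^k\Delta_k(z)\Big)^{1/2}.
\end{aligned}
$$

Combining this with (4.5) and (4.6) proves (4.3). $\square$

### 4.4 Passing to the limit

*Proof of sufficiency in Theorem 1* Put $\eta_n(\ell)=(\gamma_n/M_n)w_{M_n}\kappa_{M_n}(\ell)$. Under either hypothesis, $\gamma_n/M_n$ is bounded and

$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}\eta_n(\ell)=0. \tag{4.8}
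$$

In case (ii), this follows directly from Lemma 3. In case (i), distinguishing $\gamma_n\le\sqrt{M_n}$ from $\gamma_n>\sqrt{M_n}$ shows that $\gamma_n\log M_n=O(M_n)$. Lemma 3 then gives $\eta_n(0)\to0$. In the rest of this proof, constants may also depend on $\sup_n\gamma_n/M_n$. Fix $\alpha,\varepsilon>0$.

We first bound the multipliers. Let $\delta_0>0$ be an upper bound for $g$ on $Z\times\Xi$. Apply Proposition 2 with $\delta=\delta_0$ and $R=4^\ell$, for every $\ell\ge\ell_1$. If $\ell_1$ is large, all these estimates hold with probability at least $1-\alpha$. On this event, suppose an equilibrium satisfies $4^{\ell-1}<\Lambda(z)\le4^\ell$ for some $\ell\ge\ell_1$. Lemma 1 and (4.3), after division by $4^\ell$, imply

$$
\frac14\le C\Big(4^{-\ell_1}+\big(2^{-\ell_1}+\eta_n(\ell_1)\big)^{1/2}\Big).
$$

By (4.8), we can fix $\ell_1$ so that this is false for all large $n$. With $R=4^{\ell_1}$, it follows that $\Pr(\sup_{\mathcal E_n}\Lambda>R)\le\alpha$ for all large $n$.

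Now take $\beta$ from Lemma 2 for this $R$ and $\varepsilon$. By (4.8), we can choose first $\ell$ and then $\delta>0$ so that the failure probability in Proposition 2 is at most $\alpha$, and the right-hand side of (4.3) is at most $\beta^2$ for large $n$.

Apply Lemma 2(i) with $\delta$ in place of $\varepsilon$. With probability tending to one, every equilibrium with $\Lambda\le R$ satisfies $\max_\Xi g\le\delta$. Proposition 2 and Lemma 2(ii) now yield

$$
\limsup_{n\to\infty}\Pr\Big(\sup_{z\in\mathcal E_n}\operatorname{dist}(z,\mathcal V)>\varepsilon\Big)\le2\alpha .
$$

Since $\alpha$ is arbitrary, the schedule is safe. $\square$

### 4.5 An error estimate

**Corollary 1** *Assume (SUFR), $T_1=\dots=T_N$ and $\gamma\ge1$. The game (2.4) in which all players use the pooled measure $\bar{\mathbb P}=N^{-1}\sum_i\mathbb P^i$ has a unique equilibrium $\bar z$, and*

$$
\mathbb E\sup_{z\in\mathcal E}\|z-\bar z\|\le C\sqrt{\frac{\gamma\log(2M)}M}.
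$$

*Under (F), the logarithm can be omitted.*

*Proof* Put $\bar\mu=N^{-1}\sum_i\mu_i$. The pooled game is the variational inequality on $Z$ for

$$
\Psi(z)=\Big(F_i^{\bar{\mathbb P}}(z)-\int_\Xi\varphi_i\,d\bar\mu(z)\Big)_i .
$$

Its tracking part is monotone because the $T_i$ coincide, and its penalty part is the gradient of a convex function. Thus $\Psi$ is strongly monotone with modulus $\min_i\nu_i$, and $\bar z$ is unique. Testing this inequality and (3.1) against each other gives, for $z\in\mathcal E$,

$$
\|z-\bar z\|\le C\Big(\rho(z)+\max_{i,j}\|F_i^{\mathbb P^j}(z)-F_i^{\mathbb P}(z)\|\Big).
$$

By (2.1) and (2.2), the $S_i(\omega)$ are uniformly bounded in Hilbert–Schmidt norm. Each difference in the last term is therefore affine in $z$, with coefficients that are averages of $M$ independent, centered, bounded elements of Hilbert spaces. Its supremum over $Z$ has mean $O(M^{-1/2})$.

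By Lemma 1, Proposition 2 applies to all equilibria with fixed $R$ and $\delta$. Integrating its tail bound gives $\mathbb E\sup_{\mathcal E}\rho\le C(1+w_M)\sqrt{\gamma/M}$. Lemma 3 completes the proof. $\square$

## 5 Examples and sharpness

### 5.1 One player carries the constraint

Take any game satisfying (SUFR) whose data $A,f,B_i$ and obstacle $\psi_0$ are deterministic. Let $\mathbb P$ be uniform on $\Omega=[0,1]$, and replace the obstacle by

$$
\psi(x,\omega)=\psi_0(x)-h(\omega),
$$

where $h$ is continuous and nondecreasing with $h(0)=0$. This preserves (SUFR) and does not change $X$, $\mathcal N$, $\mathcal V$ or $\mathcal W_i$. Let $I_n$ be the player who owns the smallest of the $NM_n$ sample points. It is uniformly distributed on $\{1,\dots,N\}$.

**Theorem 2** *In this setting, suppose $\liminf_nM_n/\gamma_n=0$. There are a function $h$ and a subsequence along which the following hold.*

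*(i) With probability tending to one, $\mu_j(z)=0$ for all $z\in\mathcal E_n$ and all $j\ne I_n$. Moreover, $\sup_{z\in\mathcal E_n}\operatorname{dist}(z,\mathcal W_{I_n})\to0$ in probability.*

*(ii) If at least two players are restricted at each variational equilibrium, there is $c>0$ such that $\Pr(\inf_{z\in\mathcal E_n}\operatorname{dist}(z,\mathcal V)\ge c)\to1$.*

*If $\psi_0\in C^{0,1/2}(\overline D)$ and $\gamma_n/M_n^{2d+2}\to\infty$, one may take $h(\omega)=\omega$ and the whole sequence.*

*Proof* The functions $g_0(z)=\psi_0-u(z)$, $z\in Z$, are equicontinuous. Also $|D\cap B_r(x)|\ge cr^d$ for $x\in\overline D$ and $r\le1$. Hence, for each $t>0$, there is $\vartheta(t)>0$ such that, for all $z\in Z$ and $a\in\mathbb R$,

$$
\max_{\overline D}g_0(z)\ge a+t\quad\Longrightarrow\quad\int_D(g_0(z)-a)_+\,dx\ge\vartheta(t).
$$

In the Hölder case, we may take $\vartheta(t)=ct^{2d+1}$ for $t\le1$.

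Let $U_1<U_2$ be the two smallest sample points, and suppose $h(U_2)-h(U_1)\ge t$. If $\mu_j(z)\neq0$ for some $j\ne I_n$, then $\max g_0(z)>h(U_2)$. The point $U_1$ alone therefore gives $\Lambda(z)\ge\gamma_n\vartheta(t)/M_n$. The proof of Lemma 1 bounds $\Lambda$ on $\mathcal E_n$ by a constant $C_1$ independent of $h$. Thus all multipliers except that of $I_n$ vanish whenever

$$
h(U_2)-h(U_1)\ge t\quad\text{and}\quad\vartheta(t)>C_1M_n/\gamma_n. \tag{5.1}
$$

Put $t_l=2^{-l}l^{-2}$. Choose increasing indices $n_l$ with $C_1M_{n_l}/\gamma_{n_l}<\vartheta(t_l)$, and define

$$
h(\omega)=\sum_{l\ge1}2^{-l}\min\{1,\,NM_{n_l}\omega/l\}.
$$

The pair $NM_n(U_1,U_2-U_1)$ converges in law to two independent standard exponential variables. At $n=n_l$, the inequalities $NM_nU_2\le l$ and $NM_n(U_2-U_1)\ge1/l$ therefore hold with probability tending to one. On this event, the $l$th summand gives $h(U_2)-h(U_1)\ge t_l$, so (5.1) holds. Lemma 2(iii) completes the proof of (i).

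Under the hypothesis of (ii), the compact set $\mathcal V$ is disjoint from the closed set $\bigcup_i\mathcal W_i$. Their distance is positive, so (ii) follows from (i).

For the last statement, take $h(\omega)=\omega$ and $t=\alpha/(NM_n)$. For fixed $\alpha>0$, the second condition in (5.1) holds eventually, and the probability of the first tends to $e^{-\alpha}$. Let $\alpha\to0$. $\square$

*Proof of necessity in Theorem 1(ii)* Take

$$
N=2,\quad D=(0,1),\quad A=1,\quad f=0,\quad T_i=0,\quad u_d^i=0,\quad \nu_i=1,\quad \psi_0(x)=1-16|x-\tfrac12|, \tag{5.2}
$$

with $B_i=\mathrm{id}$ and $Z_i=\{v\in H:0\le v\le16\}$. The control $v=16$ produces the state $8x(1-x)\ge\psi_0+1$, so the maximum principle gives (SUFR).

The unique variational equilibrium is the element of least norm in $X$. It is symmetric and nonzero, whereas each player's best response without the state constraint is zero. Both players are therefore restricted, and Theorem 2(ii) applies whenever $\gamma_n\neq O(M_n)$. $\square$

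### 5.2 Spurious equilibria and the logarithm

Among many scenarios of probability comparable to $(\log M)/M$, some are drawn repeatedly by one player and never by the other. We construct pairs of such scenarios in which each player's response to their own scenario worsens the scenario seen by the opponent.

**Theorem 3** *Suppose $\liminf_nM_n/(\gamma_n\log\gamma_n)=0$. There are a two-player game satisfying (SUFR) and a unit vector $e_0\in H$ such that $\mathcal V=\{(\frac12e_0,\frac12e_0)\}$, while along a subsequence*

$$
\operatorname{dist}\big((\tfrac13e_0,\tfrac23e_0),\,\mathcal E_n\big)\to0\quad\text{in probability.}
$$

*Proof* *Step 1: the probability space.* For large $n$, the number $\theta_n=M_n/(\gamma_n\log M_n)$ is at most $\max\{1/\log M_n,\,M_n/(\gamma_n\log\gamma_n)\}$. We can thus choose a subsequence, indexed by $l\ge1$, with $\theta_l\to0$, $M_l\ge16^l$ and $\sigma_l:=\theta_l^{1/8}\le1/3$. Put

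$$
\lambda_l=\tfrac18\log M_l,\qquad p_l=\lambda_l/M_l,\qquad L_l=\lfloor2^{-l-2}/p_l\rfloor .
$$

Let $\Gamma_l$ be disjoint sets with $L_l$ elements, which we call cells. Let $\Omega$ be the one-point compactification of the discrete set $\bigcup_l\Gamma_l\times\{1,2\}$, with added point $\omega_\infty$. Give each point of $\Gamma_l\times\{1,2\}$ probability $p_l$. These probabilities sum to at most $1/2$, and $\omega_\infty$ receives the rest.

*Step 2: the game.* Choose an orthonormal family in $H$ consisting of $e_0$ and one vector $e_c$ for each cell. Set $\chi_i(\omega_\infty)=e_0$ and, for $c\in\Gamma_l$,

$$
\begin{aligned}
\chi_1(c,1)&=e_0+\sigma_le_c,&\qquad\chi_2(c,1)&=e_0-\sigma_le_c,\\
\chi_1(c,2)&=e_0-3\sigma_le_c,&\chi_2(c,2)&=e_0+\sigma_le_c .
\end{aligned}
$$

These maps are continuous because $\sigma_l\to0$. Use the data (5.2) with $\psi=\psi_0$. Fix $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac14,\frac34]$, and let

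$$
B_i(\omega)v=-(\chi_i(\omega),v)\,\zeta'',\qquad
Z_i=\{\alpha e_0+y:\ 0\le\alpha\le4,\ y\perp e_0,\ \|y\|\le1\}.
$$

The state is $u(z)(x,\omega)=s(z,\omega)\zeta(x)$, where $s=(\chi_1,z_1)+(\chi_2,z_2)\ge-2$ on $Z$. Consequently, $g(z)\le-1$ outside $[\frac14,\frac34]$, and $g(z)=1-s-16|x-\frac12|$ on this interval. The response $4e_0$ gives $s\ge3$, so (SUFR) holds.

Feasibility at $\omega_\infty$ requires $(e_0,z_1+z_2)\ge1$. The point $(\frac12e_0,\frac12e_0)$ has $s\equiv1$ and is feasible. It is therefore the element of least norm in $X$, and hence the unique variational equilibrium.

Since $\int_Dg(z)_+\zeta\,dx=(1-s)_+^2/16$, condition (3.1) holds at $z\in Z$ if

$$
z_i=\frac\gamma{16M}\sum_m\big(1-s(z,\omega_m^i)\big)_+^2\,\chi_i(\omega_m^i),\qquad i=1,2. \tag{5.3}
$$

*Step 3: a cell on which the samples disagree.* We omit the index $l$ from $\gamma,M,p,\lambda,\sigma,\theta,L$. Call $c\in\Gamma_l$ *blind* if player 1 has no sample at $(c,2)$ and player 2 has none at $(c,1)$. This event has probability

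$$
q=(1-p)^{2M}\ge e^{-4\lambda}=M^{-1/2}.
$$

Two distinct cells are both blind with probability $(1-2p)^{2M}\le q^2$. By Chebyshev's inequality, the probability that there is no blind cell is at most $1/(Lq)$. This tends to zero because $2^{-l}\ge M^{-1/4}$.

Reveal the samples of player 1 that lie in $\Gamma_l\times\{2\}$ and those of player 2 that lie in $\Gamma_l\times\{1\}$. They determine the first blind cell $c$ in a fixed ordering. Each of these two sets has probability at most $1/8$. With probability tending to one, each player thus has at least $M/2$ unrevealed samples.

Conditionally, the unrevealed samples of player $i$ are independent and equal $(c,i)$ with probability at least $p$. Let $k_i$ be the number that do. Since $\lambda\to\infty$, Chebyshev's inequality gives $k_1,k_2\ge\lambda/4$ with probability tending to one. On this event,

$$
\tau_i:=\frac4{\sigma^2}\sqrt{\frac M{\gamma k_i}}\le23\,\theta^{1/4}\to0 .
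$$

*Step 4: the equilibrium.* We seek $z_i=a_i(e_0+\sigma e_c)$ with $a\in[0,1]^2$. Such a point lies in $Z$, and

$$
s(z,(c,1))=a_1+a_2+\sigma^2(a_1-a_2),\qquad s(z,(c,2))=a_1+a_2+\sigma^2(a_2-3a_1).
$$

At every other scenario, $s=a_1+a_2$. Write $t_i=\tau_i\sqrt{a_i}$. Since $c$ is blind, (5.3) holds provided that

$$
1-s(z,(c,i))=\sigma^2t_i\quad(i=1,2),\qquad a_1+a_2\ge1. \tag{5.4}
$$

The two equations in (5.4) are equivalent to

$$
a_1=\Upsilon(a),\qquad a_2=2\Upsilon(a)+\frac{t_1-t_2}2,\qquad
\Upsilon(a):=\frac{2-(t_1-t_2)-\sigma^2(t_1+t_2)}{2(3-\sigma^2)}.
$$

The right-hand sides are continuous on $[0,1]^2$ and converge uniformly to $(\frac13,\frac23)$ as $l\to\infty$. For large $l$, Brouwer's theorem gives a solution, and these solutions tend to $(\frac13,\frac23)$. They also satisfy

$$
a_1+a_2-1=\sigma^2\Big(a_1-\frac{t_1+t_2}2\Big)>0
$$

for large $l$. Hence (5.4) holds and $z$ is an equilibrium. $\square$

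Theorem 3 proves necessity in Theorem 1(i), so the proof of Theorem 1 is complete.

## 6 Conclusions and outlook

Under Assumption 1, the Moreau–Yosida approximation with a shared sample leads to variational equilibria along every schedule. With private samples, the schedule affects how the constraint is divided among the players. The exact condition for safety over the whole class is $\gamma\log\gamma=O(M)$, and it reduces to $\gamma=O(M)$ under (F).

These are worst-case conditions, and an individual game may tolerate fewer samples. Theorem 3 produces one spurious equilibrium. It leaves open whether, between the two thresholds, some other equilibrium always remains close to $\mathcal V$. Our results also concern exact equilibria, so it remains to determine which of them an alternating best-response method such as that of [5] would find.

## References

1. Birman, M.Sh., Solomjak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb. **2**, 295–317 (1967)
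2. Carl, B.: Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. Ann. Inst. Fourier **35**(3), 79–118 (1985)
3. Fabiani, F., Margellos, K., Goulart, P.J.: On the robustness of equilibria in generalized aggregative games. arXiv:2005.09408
4. Fukushima, M.: Restricted generalized Nash equilibria and controlled penalty algorithm. Comput. Manag. Sci. **8**, 201–218 (2011)
5. Gahururu, D.B., Hintermüller, M., Surowiec, T.M.: Risk-neutral PDE-constrained generalized Nash equilibrium problems. Math. Program. **198**, 1287–1337 (2023)
6. Geiersbach, C., Hintermüller, M.: Optimality conditions and Moreau–Yosida regularization for almost sure state constraints. ESAIM Control Optim. Calc. Var. **28**, 80 (2022)
7. Geiersbach, C., Milz, J.: Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization. arXiv:2507.06982
8. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Springer, Berlin (2001)
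9. Hintermüller, M., Surowiec, T.: A PDE-constrained generalized Nash equilibrium problem with pointwise control and state constraints. Pac. J. Optim. **9**(2), 251–273 (2013)
10. Hintermüller, M., Surowiec, T., Kämmler, A.: Generalized Nash equilibrium problems in Banach spaces: theory, Nikaido–Isoda-based path-following methods, and applications. SIAM J. Optim. **25**(3), 1826–1856 (2015)
11. Kanzow, C., Karl, V., Steck, D., Wachsmuth, D.: The multiplier-penalty method for generalized Nash equilibrium problems in Banach spaces. SIAM J. Optim. **29**(1), 767–793 (2019)
12. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
13. Ossiander, M.: A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. **15**, 897–919 (1987)
14. Pajor, A., Tomczak-Jaegermann, N.: Subspaces of small codimension of finite-dimensional Banach spaces. Proc. Amer. Math. Soc. **97**, 637–642 (1986)
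15. Pantazis, G., Fele, F., Margellos, K.: A priori data-driven robustness guarantees on strategic deviations from generalised Nash equilibria. arXiv:2304.05308
16. Pantazis, G., Franci, B., Grammatico, S.: Data-driven Wasserstein distributionally robust generalized Nash equilibrium problems with heterogeneous uncertainty. arXiv:2312.03573
17. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
18. Rosen, J.B.: Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica **33**, 520–534 (1965)
19. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes. Springer, Heidelberg (2014)
20. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, 264–280 (1971)
21. Williamson, R.C., Smola, A.J., Schölkopf, B.: Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. IEEE Trans. Inform. Theory **47**, 2516–2532 (2001)
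22. Xu, H., Zhang, D.: Stochastic Nash equilibrium problems: sample average approximation and applications. Comput. Optim. Appl. **55**, 597–645 (2013)
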